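\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Doubling the Penalty: A Simpler Proof of the\\
Barrier-Based Decomposition in Assured RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the barrier-based decomposition of Castellano, Bazerque and Mallada for
Markov Decision Processes with almost sure constraints. Its existing proofs sort
policies into feasible and infeasible ones and evaluate the value functions in each
case. We show that it follows from additivity of the expectation, because paying a
penalty $2\lambda$ is the same as paying $\lambda$ twice. This argument has no cases,
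never refers to feasibility, and does not need bounded rewards. We also give direct
proofs of the other two theorems of that work: the barrier vanishes exactly when the
probability of damage does, and this probability satisfies a Bellman equation. None of
the three proofs depends on another, or on an auxiliary lemma.
\end{abstract}

\noindent\textbf{Keywords:} Safe Reinforcement Learning, Constrained MDPs, Barrier Functions

\section{Introduction}

Reinforcement Learning (RL) produces controllers by trial and error
\citep{sutton2018}. When the controller acts on a physical system, some errors cannot
be offset by any amount of reward. The classical theory of Constrained Markov Decision
Processes bounds costs on average \citep{altman1999}, and risk-constrained methods keep
the probability of failure below a threshold \citep{geibel2005}. Safety-critical tasks
call for the extreme case, in which failure has probability zero.

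A natural way to express this requirement is to penalize failure heavily.
\citet{massiani2023} give conditions under which a finite penalty is enough for
deterministic systems, and \citet{sootla2022} let the penalty grow without bound on an
augmented state space. The Assured RL framework of \citet{castellano2020} works with an
infinite penalty, or \emph{barrier}. Its central result is the decomposition
$Q^\pi=Q^\pi+B^\pi$, in which the barrier function $B^\pi$ does not depend on the
rewards. Two further theorems identify the zeros of $B^\pi$ with those of the
probability of damage, and give a Bellman equation for that probability. The
decomposition reappears, with the same proof, as the separation principle of
\citet[Theorem~5]{castellano2023}, and a version with a damage budget is stated in
\citet[Lemma~7]{castellano2022}. That proof is elementary. However, it must first
determine which policies have value $-\infty$, and then check the identity separately
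for those policies and for the rest.

In this note we prove the decomposition without evaluating any of its terms. We compare
the finite penalties $\lambda$ and $2\lambda$, which have the same limit
(Section~\ref{sec:decomposition}). We then prove the two theorems on the probability of
damage by working with the total damage of a trajectory
(Section~\ref{sec:constraints}). Thus all three theorems of \citet{castellano2020} are
obtained at full strength, the first two under weaker hypotheses.
Section~\ref{sec:comparison} compares the proofs and says which ideas are borrowed, and
Section~\ref{sec:conclusions} concludes.

\section{Value function decomposition}\label{sec:decomposition}

We use the model of \citet{castellano2020}. States and actions range over finite sets
$\mathcal S$ and $\mathcal A$. At time $t$ the agent draws $A_t\sim\pi(\cdot\mid S_t)$,
and a time-invariant kernel $p$ generates the next state $S_{t+1}$ and the reward
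$R_{t+1}$. We write $P_s,\E_s$ for probability and expectation under $\pi$ when $S_0=s$,
and $P_{s,a},\E_{s,a}$ when the first action is also fixed to $A_0=a$. Given a discount
factor $\gamma\in[0,1]$ and a set $\mathcal F$ of safe triplets, the problem is
\begin{equation}\label{eq:problem}
\max_\pi\ \E_s\left[\sum_{t=0}^\infty\gamma^tR_{t+1}\right]
\qquad\text{s.t.}\quad (S_t,A_t,S_{t+1})\in\mathcal F\quad\text{a.s. for all }t.
\end{equation}
Define the \emph{damage}, the \emph{total damage}, and the \emph{return with penalty}
$\lambda>0$ by\footnote{The sentence that introduces $D_{t+1}$ in
\citet{castellano2020} has $\in\mathcal F$ in place of $\notin\mathcal F$. We follow the
intended meaning, which is the one used in their definition of $q_D^\pi$.}
\[
D_{t+1}=\one_{\{(S_t,A_t,S_{t+1})\notin\mathcal F\}},\qquad
N=\sum_{t=0}^\infty D_{t+1},\qquad
G_\lambda=\sum_{t=0}^\infty\big(\gamma^tR_{t+1}-\lambda D_{t+1}\big).
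\]
As prescribed in \citet[Remark~1]{castellano2020}, an infinite penalty is understood as
a limit of finite ones. The value functions and their barrier counterparts are then
\begin{align}
V^\pi(s)&=\lim_{\lambda\to\infty}\E_s[G_\lambda], &
F^\pi(s)&=\lim_{\lambda\to\infty}\E_s[-\lambda N],\label{eq:VF}\\
Q^\pi(s,a)&=\lim_{\lambda\to\infty}\E_{s,a}[G_\lambda], &
B^\pi(s,a)&=\lim_{\lambda\to\infty}\E_{s,a}[-\lambda N].\label{eq:QB}
\end{align}

\begin{remark}[Infinite values]\label{rmk:infinite}
The limits $F^\pi$ and $B^\pi$ always exist in $[-\infty,0]$. We call $V^\pi(s)$ or
$Q^\pi(s,a)$ \emph{well defined} if the series $G_\lambda$ (almost surely) and its
expectation exist in the extended reals for all large $\lambda$, and the limit exists in
$[-\infty,\infty)$. This is automatic if rewards are bounded and $\gamma<1$. In that
case $G_0=\sum_t\gamma^tR_{t+1}$ is bounded, and $G_\lambda=G_0-\lambda N\le G_0$ is
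nonincreasing in $\lambda$.
\end{remark}

These definitions are all that the main theorem requires.

\begin{theorem}[Barrier-based decomposition]\label{thm:decomposition}
For every policy $\pi$, the identities
\[
V^\pi(s)=V^\pi(s)+F^\pi(s),\qquad Q^\pi(s,a)=Q^\pi(s,a)+B^\pi(s,a)
\]
hold wherever their left-hand sides are well defined. In particular, they hold for all
$s$ and $a$ if rewards are bounded and $\gamma<1$.
\end{theorem}

\begin{proof}
Let $\E$ be $\E_s$ or $\E_{s,a}$. For large $\lambda$ we have $\E[G_\lambda]<+\infty$,
so no sum below has the form $\infty-\infty$. Since $G_{2\lambda}=G_\lambda-\lambda N$
almost surely,
\begin{equation}\label{eq:doubling}
\E[G_{2\lambda}]=\E[G_\lambda]+\E[-\lambda N].
\end{equation}
Now let $\lambda\to\infty$.
\end{proof}

\begin{remark}[Scope of the decomposition]
The value $+\infty$ has to be excluded. If $\gamma=1$, every reward equals one, and
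exactly one transition is unsafe, then $V^\pi+F^\pi$ reads $\infty-\infty$. The condition
$\gamma<1$ is implicit in the theorem of \citet{castellano2020} and explicit in that of
\citet{castellano2023}.

The latter paper puts the infinite penalty inside the expectation, using
$G_0+\sum_t\log(1-D_{t+1})$ as the return. With $G_0$ bounded, monotone convergence
shows that this gives the same functions as \eqref{eq:VF}--\eqref{eq:QB}. It also lets
the kernel generate the binary signal $D_{t+1}$ at random, which does not affect
\eqref{eq:doubling}. Theorem~\ref{thm:decomposition} therefore contains that version too.
\end{remark}

\section{Almost sure constraints}\label{sec:constraints}

We now turn to what the barrier says about safety. A trajectory violates some constraint
exactly when $N\ge1$, so the probability of damage is
\[
q_D^\pi(s,a)=P_{s,a}\Big(\bigcup_{t\ge0}\{D_{t+1}=1\}\Big)=P_{s,a}(N\ge1).
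\]
\citet{castellano2020} study it under the assumption that damage sends the system to a
terminal state $s_D$. Let $p(s',d\mid s,a)$ be the joint law of the next state and the
damage. Their conditions are that, for all $a$ and all $s,s'\ne s_D$,
\begin{equation}\label{eq:terminal}
p(s_D,0\mid s,a)=0,\qquad p(s',1\mid s,a)=0,\qquad p(s_D,0\mid s_D,a)=1.
\end{equation}
Their equivalence theorem holds whether or not these conditions do.

\begin{theorem}[Barrier and probability of damage]\label{thm:equivalence}
For every policy $\pi$ and pair $(s,a)$, we have $B^\pi(s,a)=0$ if and only if
$q_D^\pi(s,a)=0$. Otherwise $B^\pi(s,a)=-\infty$.
\end{theorem}

\begin{proof}
Write $q=q_D^\pi(s,a)$. If $q=0$, then $N=0$ almost surely, so $B^\pi(s,a)=0$. If $q>0$,
then $N\ge\one_{\{N\ge1\}}$ gives $\E_{s,a}[-\lambda N]\le-\lambda q\to-\infty$.
\end{proof}

The same proof applies to $F^\pi(s)$ and $P_s(N\ge1)$. The equivalence between the
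constrained and the penalized problem, which is the starting point of the original
development, now comes out as a consequence.

\begin{corollary}[Equivalence of problems]\label{cor:problems}
Let rewards be bounded and $\gamma<1$. Then $V^\pi(s)$ equals the objective of
\eqref{eq:problem} if $\pi$ is feasible from $s$, and equals $-\infty$ otherwise.
\end{corollary}

\begin{proof}
There are countably many constraints, so $\pi$ is feasible if and only if
$P_s(N\ge1)=0$. In that case $G_\lambda=G_0$ almost surely. Otherwise
$F^\pi(s)=-\infty$, and Theorem~\ref{thm:decomposition} gives $V^\pi(s)=-\infty$.
\end{proof}

It remains to show that the probability of damage obeys a one-step recursion.

\begin{theorem}[Bellman equation for $q_D^\pi$]\label{thm:bellman}
For every policy $\pi$ and pair $(s,a)$,
\begin{equation}\label{eq:bellman-general}
q_D^\pi(s,a)=\E\big[D_{t+1}+(1-D_{t+1})\,q_D^\pi(S_{t+1},A_{t+1})\mid S_t=s,A_t=a\big].
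\end{equation}
Under conditions \eqref{eq:terminal} this becomes
\begin{equation}\label{eq:bellman}
q_D^\pi(s,a)=\E\big[D_{t+1}+q_D^\pi(S_{t+1},A_{t+1})\mid S_t=s,A_t=a\big].
\end{equation}
\end{theorem}

\begin{proof}
The right-hand sides are averages with respect to $p(s',d\mid s,a)\pi(a'\mid s')$, so we
may take $t=0$. With $N'=\sum_{t\ge1}D_{t+1}$, every trajectory satisfies
\[
\one_{\{N\ge1\}}=D_1+(1-D_1)\one_{\{N'\ge1\}}.
\]
By the Markov property, $P_{s,a}(N'\ge1\mid D_1,S_1,A_1)=q_D^\pi(S_1,A_1)$. Taking
expectations gives \eqref{eq:bellman-general}. Under \eqref{eq:terminal}, $D_1=1$ forces
$S_1=s_D$, from which there is no further damage. Hence $D_1\,q_D^\pi(S_1,A_1)=0$ almost
surely, which gives \eqref{eq:bellman}.
\end{proof}

\begin{remark}[The auxiliary MDP]\label{rmk:auxiliary}
Under \eqref{eq:terminal} damage occurs at most once, almost surely. Thus $N$ is a
Bernoulli variable and $q_D^\pi(s,a)=\E_{s,a}[N]$. In other words, $q_D^\pi$ is the
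undiscounted action-value function of the MDP whose reward is the damage, and by
Theorem~\ref{thm:equivalence} evaluating $\pi$ in that MDP determines $B^\pi$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comparison}

\paragraph{The decomposition.}
The proofs in \citet{castellano2020} and \citet[Theorem~5]{castellano2023} have two
cases. If the value is finite, they deduce that every transition is almost surely safe,
so the barrier is zero. If the policy is infeasible, they use bounded rewards to show
that the value and the barrier are both $-\infty$. They thus rely on the substance of
Theorem~\ref{thm:equivalence} and Corollary~\ref{cor:problems}. The proof of
Theorem~\ref{thm:decomposition} uses neither, and its only input about the damage is
$N\ge0$. For this reason it applies unchanged to general state spaces, to
history-dependent policies, and to a damage budget $k$, for which the penalty $\lambda N$
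is replaced by $\lambda\one_{\{N>k\}}$. We are not aware of an earlier proof of the
decomposition through \eqref{eq:doubling}.

\paragraph{The probability of damage.}
To prove Theorem~\ref{thm:equivalence}, \citet{castellano2020} use \eqref{eq:terminal}
to make the events $\{D_{t+1}=1\}$ disjoint, expand $q_D^\pi$ as a series over time, and
pass through four equivalences. For \eqref{eq:bellman} they expand the tail of that
series into a triple sum and apply the Markov property to each term. The proofs in
Section~\ref{sec:constraints} need neither disjointness nor the series, and use the
terminal state only to pass from \eqref{eq:bellman-general} to \eqref{eq:bellman}.

The ingredients of that section are known, and we claim only their arrangement.
\citet[equations (16b)--(18)]{castellano2023} observe that almost sure safety is
equivalent to zero expected total damage. \citet{castellano2022} define their barrier
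directly from the total damage and note that it is $0$ or $-\infty$ according to
feasibility. The proof of Theorem~\ref{thm:bellman} is the usual first-step analysis of
hitting probabilities \citep[Section~1.3]{norris1997}, and a binary analogue of
\eqref{eq:bellman-general} for deterministic dynamics is
\citet[Proposition~1]{castellano2024}. The Bernoulli argument in
Remark~\ref{rmk:auxiliary} is that of \citet[Proposition~4.1]{geibel2005}.

\section{Conclusions}\label{sec:conclusions}

We derived the barrier-based decomposition as the limit of one identity between finite
penalties. The original proof was already short, and what the new one removes is the
case analysis, the characterization of feasible policies behind it, and the bound on the
rewards. Working with the total damage also shortens the proofs of the two theorems on
the probability of damage, and shows that the barrier certifies safety even when damage
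does not end the episode.

\end{document}
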